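\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{A short proof for the price of clustering \\
in cardinality constrained bin packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\it bin packing with cardinality constraints} (BPCC), a bin holds at most
$k\geq 2$ items, of total size at most $1$. If the input is divided into
clusters, the {\it price of clustering} is the worst-case factor by which
packing each cluster separately increases the optimal number of bins. Epstein
proved that when every cluster needs at least two bins and no item is larger
than $\beta\in(0,1]$, this price equals
$(4k-2\min\{k,\lfloor 1/\beta\rfloor\})/(k+1)$, in both the absolute and the
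asymptotic sense.

We give a short, self-contained proof of this theorem. The upper bound is one
double count that covers all $k$ and $\beta$, and it needs no analysis of a
greedy algorithm. The lower bound is a streamlined form of Epstein's
construction, in which an arbitrary increasing sequence replaces the explicit
perturbations of item sizes.
\end{abstract}

\section{Introduction}

An input for bin packing is a finite set of items, each with a rational size in
$[0,1]$. In bin packing with cardinality constraints (BPCC) \cite{KSS75}, an
integer $k\geq 2$ is fixed as well. A set of items is {\it valid} if it has at
most $k$ items and total size at most $1$, and it is {\it invalid} otherwise. A
packing is a partition of the input into valid sets, called bins, and its cost
is the number of bins. This note concerns the loss caused by splitting the input
into parts that may not share bins. The exact value of this loss, for parts that
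need at least two bins each, was found by Epstein \cite[Theorem 1]{E23}, and we
derive it by a simpler argument.

\vspace{0.1cm}

\noindent{\bf Measures.}
Suppose that some restricted type of packing is compared with an unrestricted
optimal packing. The {\it absolute} ratio is the infimum of the numbers $\rho$
such that, on every input, the restricted cost is at most $\rho$ times the
optimal cost. The {\it asymptotic} ratio is defined in the same way, except that
an additive constant independent of the input is allowed. In particular, the
asymptotic ratio is at most the absolute one.

\vspace{0.1cm}

\noindent{\bf Parametric variants.}
In the parametric case, all sizes are at most a given number $\beta\in(0,1]$.
The general case is $\beta=1$, and we do not treat it separately. Our upper
bound allows items of size zero and our lower bound does not use them, so it
makes no difference whether such items are admitted.

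\vspace{0.1cm}

\noindent{\bf The price of clustering.}
Here the input comes with a partition into {\it clusters}, and a clustered
packing is one in which no bin mixes items of different clusters. The ratio
between an optimal clustered packing and a globally optimal packing is the
{\it price of clustering} (PoC), a notion due to Azar, Emek, van Stee, and
Vainstein \cite{AESV}. As in \cite{E23}, we assume throughout that {\it every
cluster needs at least two bins}, that is, every cluster is an invalid set. For
classic bin packing, the PoC under this assumption is $2$ \cite{AESV}. Clusters
that need three or more bins are studied in \cite{AESV,E20}, and open-end bin
packing is studied in \cite{E21}.

\vspace{0.1cm}

\noindent{\bf Notation.}
The input is $I$, and its clusters are $I_1,\ldots,I_\ell$. The optimal costs
for $I$ and for $I_j$ are $\OPT$ and $\OPT_j$, so an optimal clustered packing
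has cost $\sum_{j=1}^{\ell}\OPT_j$. For a set $X$ of items, $|X|$ is the number
of its items and $s(X)$ is their total size.

\vspace{0.1cm}

\noindent{\bf Related work.}
The only earlier proof of the theorem that we know is that of \cite{E23}. It
consists of two upper bound lemmas and two lower bound lemmas. For the upper
bounds, every cluster is packed by First Fit and the output is measured with a
weight function. Bins with $k$ items, bins with fewer items, and the last bin
are accounted for separately, and different estimates are used for
$\beta>\frac12$ and for $\beta\leq\frac12$.

We work directly with optimal packings of the clusters, and use only the fact
that two of their bins cannot be merged. Summing over pairs of bins is a
classical device, familiar from the bound of $2$ for Next Fit and Any Fit
\cite{J74}. It appears in \cite{E23}, applied to total sizes, for the bins of
First Fit with fewer than $k$ items and for vector packing (Lemmas 2 and 7
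there). Packings with no two mergeable bins are also used by Baldacci et al.\
\cite{BCCDF} for bin packing with setups. What shortens the proof here is that
we pair {\it all} the bins of a cluster cyclically, and count items as well as
sizes over the same pairs. No bin is then exceptional. The linear combination of
our two counts is the one expressed by the weight function of \cite{E23}.

Our lower bound inputs follow the plan of \cite{E23}: full bins are regrouped
into clusters that just fail to fit, either by count or by size. Pairing items
slightly above and slightly below $\frac12$ in two different ways goes back to
\cite{AESV} (see also \cite{E20}). Our change is a choice of sizes for which
every check is a comparison of two consecutive terms of an increasing sequence.

\vspace{0.1cm}

\noindent{\bf Structure of the paper and results.}
Section \ref{poc} determines the absolute and asymptotic PoC for every $k\geq2$
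and every $\beta\in(0,1]$, for clusters that need at least two bins. This is the
whole of Theorem 1 of \cite{E23}. The proof uses no earlier result.

\section{The price of clustering}\label{poc}

Let $t=\lfloor 1/\beta\rfloor$, so that $\frac1{t+1}<\beta\leq\frac1t$. We use
two immediate facts. First, a set of total size above $1$ has at least $t+1$
items. Second, since the bins of a globally optimal packing are valid,
\begin{equation}\label{trivial}
|I|\leq k\cdot\OPT \qquad\mbox{and}\qquad s(I)\leq \OPT \ .
\end{equation}

\begin{theorem}[Epstein \cite{E23}]\label{main}
Let $k\geq2$, $0<\beta\leq1$, and $t=\lfloor1/\beta\rfloor$. For BPCC with item
sizes at most $\beta$ and clusters that need at least two bins each, the
absolute PoC and the asymptotic PoC are both equal to $\frac{4k-2t}{k+1}$ if
$t\leq k$, and to $\frac{2k}{k+1}$ if $t\geq k$. In particular, in the general
case they are equal to $\frac{4k-2}{k+1}$.
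\end{theorem}

\begin{proof}
Put $r=\min\{k,t\}$, so the claimed value is $R=\frac{4k-2r}{k+1}$. We prove one
lemma for each direction, starting with the upper bound.

\begin{lemma}\label{upper}
Every input as in Theorem \ref{main} satisfies
$\sum_{j=1}^{\ell}\OPT_j\leq R\cdot\OPT$.
\end{lemma}

\begin{proof}
For each cluster, take an optimal packing $B_1,\ldots,B_m$, where $m\geq2$, and
list the $m$ sets
\[
B_1\cup B_2,\quad B_2\cup B_3,\quad \ldots,\quad B_m\cup B_1
\]
(for $m=2$, the same set is listed twice). Each of them is invalid, as otherwise
merging its two bins would improve an optimal packing. Over all clusters we list
$p=\sum_j\OPT_j$ sets, and every item lies in exactly two of them.

Let $h$ be the number of listed sets of total size above $1$. Each of these has
at least $t+1\geq r+1$ items. Each of the other $p-h$ sets is invalid because of
its cardinality, so it has at least $k+1$ items. Adding up sizes, and then
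cardinalities, over the list gives
\[
h\leq 2s(I) \qquad\mbox{and}\qquad (r+1)h+(k+1)(p-h)\leq 2|I| \ .
\]
By $k\geq r$ and (\ref{trivial}), we conclude that
\[
(k+1)p\ \leq\ 2|I|+(k-r)h\ \leq\ 2k\cdot\OPT+2(k-r)\cdot\OPT
\ =\ (4k-2r)\cdot\OPT \ ,
\]
as required.
\end{proof}

\medskip

The second lemma shows that this bound is attained up to an additive constant.

\begin{lemma}\label{lower}
For every integer $N\geq1$ there is an input as in Theorem \ref{main}, with
positive sizes, such that $\OPT=(k+1)N$ and
$\sum_{j=1}^{\ell}\OPT_j\geq R\cdot\OPT-2$.
\end{lemma}

\begin{proof}
Let $M=(k+1)N$. It suffices to build $M$ valid bins with exactly $k$ items each,
and to find at least $(2k-r)N-1$ disjoint invalid sets among their items.
Indeed, there are then $kM$ items, so $\OPT=M$. We take the invalid sets as the
clusters and add any unused items to one of them, which keeps it invalid. The
clustered cost is at least $2((2k-r)N-1)=RM-2$.

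If $t\geq k$, let all $kM$ items have size $\frac1{t+1}$. Any $k$ of them form a
valid bin, and they can be split into $kN=(2k-r)N$ invalid sets of $k+1$ items.

If $t<k$, then $r=t$. Choose any rational numbers
\[
\frac1{t+1}<a_1<b_1<a_2<b_2<\cdots<a_M<b_M<\beta \ .
\]
Bin $i$ receives $t$ items of size $a_i$ and one item of size $1-tb_i$. The last
size lies in $(0,\frac1{t+1})$, since $\frac1{t+1}<b_i<\frac1t$. As $a_i<b_i$,
these $t+1$ items have total size below $1$. We can therefore complete the bin
to a valid bin of $k$ items by adding $k-t-1$ {\it small} items, of sufficiently
small positive rational size.

For $1\leq i<M$, the item of size $1-tb_i$ and the $t$ items of size $a_{i+1}$
form an invalid set, because $b_i<a_{i+1}$. The $(k-t-1)M$ small items can be
split into $(k-t-1)N$ invalid sets of $k+1$ items. All these sets are disjoint,
and their number is $(M-1)+(k-t-1)N=(2k-t)N-1$.
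\end{proof}

\medskip

By Lemma \ref{upper}, the absolute PoC is at most $R$. Letting $N$ tend to
infinity in Lemma \ref{lower} shows that the asymptotic PoC is at least $R$.
Hence both are equal to $R$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{AESV}
Y.~Azar, Y.~Emek, R.~van Stee, and D.~Vainstein.
\newblock The price of clustering in bin-packing with applications to
bin-packing with delays.
\newblock In {\em Proc. of the 31st ACM Symposium on Parallelism in Algorithms
and Architectures (SPAA 2019)}, pages 1--10, 2019.

\bibitem{BCCDF}
R.~Baldacci, F.~Ciccarelli, S.~Coniglio, V.~Dose, and F.~Furini.
\newblock A tight 2-approximation algorithm for the bin packing problem with
setups.
\newblock {\em CoRR}, abs/2512.24785, 2026.

\bibitem{E20}
L.~Epstein.
\newblock On bin packing with clustering and bin packing with delays.
\newblock {\em CoRR}, abs/1908.06727, 2019.

\bibitem{E21}
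L.~Epstein.
\newblock Open-end bin packing: new and old analysis approaches.
\newblock {\em CoRR}, abs/2105.05923, 2021.

\bibitem{E23}
L.~Epstein.
\newblock Several methods of analysis for cardinality constrained bin packing.
\newblock {\em CoRR}, abs/2107.08725, 2021.
\newblock Also in {\em Theoretical Computer Science}, 2023. Statement numbers
and descriptions of proofs in this note refer to the arXiv version.

\bibitem{J74}
D.~S. Johnson.
\newblock Fast algorithms for bin packing.
\newblock {\em Journal of Computer and System Sciences}, 8:272--314, 1974.

\bibitem{KSS75}
K.~L. Krause, V.~Y. Shen, and H.~D. Schwetman.
\newblock Analysis of several task-scheduling algorithms for a model of
multiprogramming computer systems.
\newblock {\em Journal of the ACM}, 22(4):522--550, 1975.

\end{thebibliography}

\end{document}
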